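# Quantum spectral proper orthogonal decomposition from a cosine recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral proper orthogonal decomposition (SPOD) splits flow data into single-frequency modes ranked by energy. Erle, Halpenny, Mengaldo, and Luongo showed that all modes carrying at least a fraction $\tau$ of the energy can be listed, with energies accurate to $\epsilon\le\tau$, using $\tilde O(1/(\epsilon\tau))$ queries to a state-preparation unitary and its inverse. We give a short, self-contained proof. Alternating a swap with a reflection turns the energy of a mode into the frequency of a cosine, which one Fourier transform reads off. The analysis needs only the cosine recurrence, a geometric sum, and Parseval's identity. We also prove their classical counterpart directly. Given sample-and-query access to the data matrix, it holds without their Fourier-sparsity hypothesis.

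## 1 Motivation

SPOD describes a statistically stationary flow through spatial structures that each oscillate at one frequency [2]. Its input is an array $Q\in\mathbb R^{M\times L\times N_f}$ recording $M$ variables over $L$ blocks of $N_f$ time steps. For $\omega_k=2\pi k/N_f$, define

$$(\hat Q_k)_{ml}=\frac1{\sqrt{N_f}}\sum_{t=0}^{N_f-1}Q_{mlt}\,e^{-i\omega_kt},\qquad C_k=\hat Q_k\hat Q_k^\dagger .$$

The *modes* at frequency $k$ are an orthonormal eigenbasis $\psi_{k,1},\dots,\psi_{k,M}$ of $C_k$, fixed arbitrarily. Their *energies* are the eigenvalues $\lambda_{k,1}\ge\dots\ge\lambda_{k,M}\ge0$. For $L\le M$, the standard algorithm finds the modes of nonzero energy in time $\tilde O(MN_fL^2)$.

Erle et al. [1] observed that $\sigma=\bigoplus_kC_k$ has an easily prepared purification, so that spectral sampling [3] can treat all frequencies together. They block-encode $\sigma$ using [4, Lemma 45] and apply singular value estimation [5, Theorem 27]. That theorem carries most of their proof, and rests in turn on optimal Hamiltonian simulation and amplified phase estimation. They also dequantize the algorithm, using a sparse FFT [6] and quantum-inspired matrix arithmetic [7, 8]. We ask how much of this is needed.

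First, can the quantum bound be checked by a direct calculation? The shortest earlier route we know avoids Hamiltonian simulation by running phase estimation on the qubitization walk of Low and Chuang [9], as in Poulin et al. [10] and Berry et al. [11]. One diagonalizes the walk on invariant planes, bounds the error of phase estimation, and boosts its confidence. One must then recover the mode, because the eigenvectors of the walk are not the modes. Poulin et al. do so by a projection, which succeeds with probability $1/2$ once the two eigenphases in a plane have been resolved.

Second, does the classical algorithm need sparse spectra? In [1], sparsity makes individual entries of $\hat Q_k$ cheap to compute. The energies, however, depend only on $C_k$.

Section 2.1 answers the first question. We keep the operator $\sigma$ of [1] and the walk and projection of [9, 10], but compute only the projected amplitude, which obeys a scalar recurrence. With a *nonnegative* Fourier kernel, a single formula then gives the accuracy, the confidence, and the recovery of the mode. The walk is never diagonalized, and its eigenphases need not be resolved. The components have precedents: walks generate Chebyshev polynomials [12], Low and Su Fourier transform Chebyshev states [13], and our kernel is Jackson's, whose coefficients form a discrete version of the B-spline window of [14]. Our contribution is the short argument that results from combining them.

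Section 2.2, which the quantum proof does not use, removes the sparsity hypothesis by estimating $C_k$ from time correlations. Section 3 compares the proofs.

## 2 Results

We normalize $\|Q\|_F=1$, so that the energies sum to one. The following is the task of [1].

**Problem 1 (SPOD).** *Let $0<\epsilon\le\tau<1$, and call $(k,r)$ dominant if $\lambda_{k,r}\ge\tau$. Return a list containing, for each dominant pair, its frequency $k$, its mode, and its energy to additive error $\epsilon$.*

The problem imposes an accuracy requirement only on the energies, although we also describe the returned modes. As in [1], the quantum list consists of samples. It may contain repetitions and non-dominant modes, and it does not reveal the index $r$.

**Assumption 1 (Access).** *The quantum algorithm may apply $U_Q$ and $U_Q^\dagger$, where $U_Q|0\rangle=\sum_{m,l,t}Q_{mlt}|m,l,t\rangle$. The classical algorithm has sample-and-query (SQ) access [7] to the matrix with rows $Q_{m**}$ and row norms $\alpha_m$. That is, in time $O(T)$ it can read an entry or a row norm, draw $m$ with probability $\alpha_m^2$, or draw $(l,t)$ from a given nonzero row $m$ with probability $Q_{mlt}^2/\alpha_m^2$.*

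Let $Y_D$ be the set of multiples of $2\pi/D$ modulo $2\pi$. If $h(x)=\sum_jh_je^{ijx}$, with $j$ ranging over at most $D$ consecutive integers, Parseval's identity reads

$$\sum_{y\in Y_D}|h(y+\theta)|^2=D\sum_j|h_j|^2\qquad\text{for all real }\theta. \tag{1}$$

Both algorithms use the Fejér kernel $F_J(x)=\big|\frac1J\sum_{j=0}^{J-1}e^{ijx}\big|^2$. Summing the geometric series and applying (1) give, for $D\ge J$,

$$F_J(0)=1,\qquad F_J(x)\le\frac4{J^2|e^{ix}-1|^2},\qquad\sum_{y\in Y_D}F_J(y+\theta)=\frac DJ. \tag{2}$$

### 2.1 Quantum SPOD

**From an energy to a cosine.** Apply $U_Q$, Fourier transform the time register, and copy the frequency label. This circuit $V$ makes one query and prepares

$$|\Phi\rangle=\sum_{k,m,l}(\hat Q_k)_{ml}\,|k,m\rangle_{\mathsf A}|k,l\rangle_{\mathsf B}=\sum_{a,b}H_{ab}|a\rangle_{\mathsf A}|b\rangle_{\mathsf B},\qquad H=\bigoplus_k\hat Q_k .$$

The reduced state on $\mathsf A$ is $HH^\dagger=\sigma$. Adjoin a register $\mathsf X$ of the same size as $\mathsf A$, let $S$ swap $\mathsf X$ and $\mathsf A$, and put

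$$P=I_{\mathsf X}\otimes|\Phi\rangle\langle\Phi|,\qquad W=(2P-I)S .$$

For each basis state $|x\rangle$ of $\mathsf X$,

$$PS\,|x\rangle|\Phi\rangle=P\sum_{a,b}H_{ab}|a\rangle|x\rangle|b\rangle=\sum_{a,b}H_{ab}\overline{H_{xb}}\,|a\rangle|\Phi\rangle=(\sigma|x\rangle)|\Phi\rangle .$$

Fix a mode, write its energy as $\lambda=\cos\theta$, and let $v=|k,\psi_{k,r}\rangle|\Phi\rangle$. Then $Pv=v$ and $PSv=\lambda v$. Hence $Wv=2\lambda v-Sv$ and $W^{-1}v=Sv$, so

$$(W+W^{-1})v=2\lambda v .$$

The vectors $v_j=PW^jv$ therefore satisfy $v_{j+1}+v_{j-1}=2\lambda v_j$, with $v_0=v$ and $v_{-1}=\lambda v$. This is the cosine recurrence, and so

$$PW^jv=\cos(j\theta)\,v\qquad\text{for all }j\in\mathbb Z. \tag{3}$$

**Reading the cosine.** Let $c\ge1$ be an integer, $J=\lceil4/\epsilon\rceil$, and $D=2cJ$. Define

$$f(x)=\frac{F_J(x)^c}{Z},\qquad Z=\Big(\sum_{y\in Y_D}F_J(y)^{2c}\Big)^{1/2}\ge1 .$$

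This nonnegative trigonometric polynomial has degree $c(J-1)<D/2$, so we may write $f(x)=D^{-1/2}\sum_{|j|<D/2}g_je^{ijx}$. By (1) and the choice of $Z$,

$$\sum_{y\in Y_D}f(y\pm\theta)^2=\sum_j|g_j|^2=\sum_{y\in Y_D}f(y)^2=1. \tag{4}$$

A *trial* acts on a given state of $\mathsf X$ as follows.

1. Measure the frequency $k$ in $\mathsf X$. Prepare $|\Phi\rangle$ on $\mathsf{AB}$, and prepare $\sum_jg_j|j\rangle$ on a $D$-dimensional clock.
2. Apply $W^j$, controlled by the clock value $j$.
3. Apply the Fourier transform $|j\rangle\mapsto D^{-1/2}\sum_{y\in Y_D}e^{ijy}|y\rangle$ and measure $y$.
4. Apply $V^\dagger$ and measure $\mathsf{AB}$. If the result is zero, *accept* and output $\cos y$, $k$, and the spatial part of $\mathsf X$.

Step 2 takes at most $D$ controlled applications of $W^{\pm1}$. Each costs two queries, because $2P-I=V(2|0\rangle\langle0|-I)V^\dagger$ on $\mathsf{AB}$ and only the middle factor needs a control. A trial thus costs $O(c/\epsilon)$ queries.

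Suppose $\mathsf X$ starts in $|k,\psi_{k,r}\rangle$. Acceptance is the outcome $P$. By (3), the unnormalized state for acceptance with outcome $y$ is, before the final $V^\dagger$,

$$\frac1{\sqrt D}\sum_jg_je^{ijy}\,PW^jv=\frac{f(y+\theta)+f(y-\theta)}2\;v. \tag{5}$$

We read three facts off this formula.

*(a) An accepted trial returns $|\psi_{k,r}\rangle$ exactly,* since (5) is a multiple of $v$.

*(b) The trial accepts with probability at least $1/2$.* Since $f\ge0$, the squared norm of (5) is at least $\frac14\big(f(y+\theta)^2+f(y-\theta)^2\big)$. Sum over $y$ using (4).

*(c) It accepts with $|\cos y-\lambda|>\epsilon$ with probability at most $2^{-c}$.* For such $y$ we have $|e^{i(y\pm\theta)}-1|\ge|\cos y-\cos\theta|>\epsilon$, so $F_J(y\pm\theta)\le1/4$ by (2). As $Z\ge1$, this gives $f(y\pm\theta)^2\le4^{1-2c}F_J(y\pm\theta)$. The squared norm of (5) is at most $\frac12\big(f(y+\theta)^2+f(y-\theta)^2\big)$. By (2), its sum over these $y$ is at most

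$$4^{1-2c}\,\frac DJ=\frac{8c}{16^c}\le2^{-c}.$$

**Collecting the modes.** Let $\kappa=\min(1/\tau,MN_f)$, which bounds the number of dominant pairs. If $\kappa=1/\tau$, initialize $\mathsf X$ in $\sigma$, at the cost of one query. Otherwise initialize it in the maximally mixed state. In both cases $\mathsf X$ holds a random state $|k,\psi_{k,r}\rangle$, and each dominant pair has probability at least $1/\kappa$.

For a failure probability $\eta$, run $n=\lceil2\kappa\ln(2\kappa/\eta)\rceil$ independent trials with $c=\lceil\log_2(2n/\eta)\rceil$. By (a) and (b), the probability that some dominant mode is never output is at most $\kappa(1-\frac1{2\kappa})^n\le\eta/2$. By (c), the probability that some output energy errs by more than $\epsilon$ is at most $n2^{-c}\le\eta/2$. The total cost is $O(nc/\epsilon)$ queries. This proves the main theorem of [1].

**Result 1 (qSPOD).** *For every $0<\eta<1/2$, a quantum algorithm solves Problem 1 with probability at least $1-\eta$ using*

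$$O\Big(\frac\kappa\epsilon\log^2\frac\kappa\eta\Big)\le O\Big(\frac1{\epsilon\tau}\log^2\frac{MN_f}\eta\Big)$$

*queries to $U_Q$ and $U_Q^\dagger$. Precisely, its output is a mixture of lists of triples $(\mu,k,|\psi_{k,r}\rangle)$. With probability at least $1-\eta$ over this mixture, every dominant pair occurs and every entry satisfies $|\mu-\lambda_{k,r}|\le\epsilon$.*

No spectral gap is assumed. Deleting the entries with $\mu<\tau-\epsilon$ from a successful list keeps all dominant modes and leaves only modes of energy at least $\tau-2\epsilon$. Under the energy-concentration assumption of [1], $1/\tau$ is polylogarithmic in the dimensions and the cost becomes $\tilde O(1/\epsilon)$.

### 2.2 Dequantized SPOD

We count arithmetic operations at unit cost and ignore zero rows of $Q$. We use three textbook facts.

- *Median of means.* If $\mathbb E|\xi|^2\le1$, then $O(\gamma^{-2}\log(2/\delta))$ samples determine $\mathbb E\xi$ to within $\gamma$, except with probability $\delta$.
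- *McDiarmid's inequality.* If a function of $n$ independent variables changes by at most $2/n$ when one variable changes, it exceeds its mean by $s$ with probability at most $e^{-ns^2/2}$.
- *Weyl's inequality.* The ordered eigenvalues of two Hermitian matrices differ by at most the operator norm of their difference.

**One estimator.** Given rows $m,m'$ and a lag $d$, draw $(l,t)$ from row $m'$ and form

$$\xi=\frac{\alpha_{m'}}{\alpha_m}\,\frac{Q_{m,l,t+d}}{Q_{m'lt}},$$

with time taken modulo $N_f$. This is the usual SQ inner-product estimator [7]. Put $K_k(m,m')=(C_k)_{mm'}/(\alpha_m\alpha_{m'})$. Direct summation and Fourier inversion give

$$\mathbb E\xi^2\le1,\qquad\mathbb E\xi=\frac1{\alpha_m\alpha_{m'}}\sum_{l,t}Q_{m,l,t+d}\,Q_{m'lt}=\sum_ke^{i\omega_kd}K_k(m,m').$$

Taking $d$ uniform modulo $N_f$ yields

$$\mathbb E[e^{-i\omega_kd}\xi]=K_k(m,m'). \tag{6}$$

Alternatively, draw $m=m'$ with probability $\alpha_m^2$, and let $d$ be the difference of two independent uniform elements of $\{0,\dots,J-1\}$. This yields

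$$\mathbb E[e^{-iyd}\xi]=\sum_k\operatorname{tr}(C_k)\,F_J(\omega_k-y)=:w_J(y). \tag{7}$$

Median of means applies to both quantities. We assume for now that all estimates succeed, and bound the failure probability at the end.

**Frequencies.** We search by bisection, in the manner of [15, 16]; Schwarz and Van den Nest [17] use such a search under SQ-type access. Start at $J=1$ with the single candidate $0\in Y_1$. At level $J$, estimate $w_J$ at each candidate to within $0.1\tau$, and keep those with estimate at least $0.3\tau$. Each kept point $y$ supplies the candidates $y$ and $y\pm\pi/J$ in $Y_{2J}$. By (2), $w_J$ sums to one on $Y_J$, so at most $5/\tau$ points are kept. We abort if there are more.

Suppose $\operatorname{tr}C_k\ge\tau$, and let $y_J\in Y_J$ be a point nearest to $\omega_k$. For $|x|\le\pi/J$,

$$F_J(x)=\frac{\sin^2(Jx/2)}{J^2\sin^2(x/2)}\ge\frac4{\pi^2}>0.4,$$

so $y_J$ is kept whenever it is a candidate. The circular distance from $y_J$ to $y_{2J}$ is a multiple of $\pi/J$ and is at most $3\pi/(2J)$, so $y_{2J}$ is then a candidate too. By induction, every $y_J$ is kept.

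At the first level $J>N_f$, rounding $N_fy_J/(2\pi)$ gives $k$ modulo $N_f$. Rounding all kept points therefore gives at most $5/\tau$ frequencies, including every frequency with a dominant mode.

**Energies.** Fix one such frequency $k$, and put $A=\hat Q_k$ and $\gamma=\epsilon\tau/20\le\tau^2/20$. Following Frieze, Kannan, and Vempala [18], draw $m_1,\dots,m_n$ independently with probabilities $\alpha_m^2$. Let $R$ be the matrix with rows $A_{m_i*}/(\sqrt n\,\alpha_{m_i})$, which we never compute. Parseval's identity gives $\|A_{m*}\|\le\alpha_m$, so $\|A\|,\|R\|\le1$.

The matrix $R^\dagger R$ is an average of $n$ independent matrices with mean $A^\dagger A$ and Frobenius norm at most one. Hence $\mathbb E\|R^\dagger R-A^\dagger A\|_F\le n^{-1/2}$. By McDiarmid's inequality, a suitable $n=O(\gamma^{-2}\log\frac1{\tau\eta})$ makes this error at most $\gamma$, except with probability $\tau\eta/10$.

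Since $(RR^\dagger)_{ij}=K_k(m_i,m_j)/n$, estimating (6) to within $\gamma$ for all $i\le j$ gives a Hermitian matrix $G$ such that

$$\|R^\dagger R-A^\dagger A\|\le\gamma,\qquad\|G-RR^\dagger\|\le\gamma. \tag{8}$$

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $G$, and pad all spectra with zeros. Two applications of Weyl's inequality give $|\mu_r-\lambda_{k,r}|\le2\gamma\le\epsilon/2$. We report every $\mu_r\ge\tau/2$, which covers all dominant modes at this frequency.

**Modes.** Let $Gu=\mu u$, where $\|u\|=1$ and $\mu\ge\tau/2$, and set $z=AR^\dagger u$. Then

$$(C_k-\mu)z=A(A^\dagger A-R^\dagger R)R^\dagger u+AR^\dagger(RR^\dagger-G)u,$$

which has norm at most $2\gamma$ by (8). Again by (8),

$$\|z\|^2\ge\|RR^\dagger u\|^2-\gamma\ge(\mu-\gamma)^2-\gamma\ge0.15\,\tau^2 .$$

The coordinates of $z$ satisfy

$$z_m=\frac{\alpha_m}{\sqrt n}\sum_iK_k(m,m_i)\,u_i,\qquad|z_m|\le\|A_{m*}\|\le\alpha_m .$$

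Define $\tilde z$ by replacing each $K_k(m,m_i)$ with an estimate to within $\gamma$, computed when first needed and then stored. Then $|\tilde z_m-z_m|\le\gamma\alpha_m$, so $\|\tilde z-z\|\le\gamma$. Since $\|C_k-\mu\|\le2$, we obtain

$$\|\tilde z\|\ge\tau/3,\qquad\|(C_k-\mu)\tilde z\|\le4\gamma\le\epsilon\|\tilde z\|.$$

A query to $\tilde z$ takes $n$ estimates. To sample from $\tilde z$, draw $m$ with probability $\alpha_m^2$ and accept it with probability $|\tilde z_m|^2/(4\alpha_m^2)\le1$. The acceptance rate is $\|\tilde z\|^2/4\ge\tau^2/36$. Observing $\tilde O(\tau^{-2}\nu^{-2})$ attempts also gives $\|\tilde z\|$ to relative error $\nu$ with high probability.

Counting all coordinates of all output vectors, at most $O(\tau^{-1}(\log N_f+n^2+nM))$ estimates can ever be requested. A logarithmic overhead therefore makes them all succeed with probability at least $1-\eta/2$. The row samples fail with total probability at most $\eta/2$. The running time is dominated by forming and diagonalizing the matrices $G$, which costs $\tilde O(\tau^{-1}(Tn^2\gamma^{-2}+n^3))$. We have proved the following.

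**Result 2 (dSPOD).** *Given the SQ access of Assumption 1 and $0<\eta<1/2$, a classical algorithm solves Problem 1 with probability at least $1-\eta$ in time $\tilde O(T\epsilon^{-6}\tau^{-7})$. Each reported energy $\mu$ at frequency $k$ comes with a nonzero vector $\tilde z$ satisfying $\|(C_k-\mu)\tilde z\|\le\epsilon\|\tilde z\|$, which can be queried and sampled within the same expected time. Here $\tilde O$ hides factors polylogarithmic in $M,L,N_f,1/\epsilon$, and $1/\eta$.*

This implies the bound $\tilde O(sT\operatorname{poly}(1/\epsilon,1/\tau))$ of [1], which assumes that every time series is $s$-sparse in the Fourier basis.

## 3 Conclusion

| | Argument | Main ingredients |
|---|---|---|
| qSPOD | Erle et al. [1] | Block-encoding, singular value estimation through Hamiltonian simulation and amplified phase estimation |
| qSPOD | Adapting [9–11] | Diagonalization of the walk, phase estimation, confidence boosting, recovery of the mode |
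| qSPOD | Section 2.1 | The recurrence (3) and the amplitude (5) |
| dSPOD | Erle et al. [1] | Fourier sparsity, sparse FFT, quantum-inspired matrix arithmetic |
| dSPOD | Section 2.2 | One correlation estimator, bisection, row sampling |

Table 1: What each argument uses. All three quantum arguments begin with $\sigma$ and end by collecting independent samples.

As Table 1 shows, the quantum theorem needs no general-purpose spectral subroutine. The amplitude (5) is proportional to the input state, concentrated near the right energy, and free of cancellation, and these three properties suffice. On the classical side, working with correlations removes the need for sparse spectra. Like the algorithm of [1], our quantum algorithm does not separate modes of nearly equal energy at the same frequency. It would be interesting to determine their multiplicities within the same query bound by an equally short argument.
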